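\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sech}{sech}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}

\title{Gram-Gauss-Newton Beyond the Kernel Regime:\\ Learning Neural Networks of Any Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

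\begin{document}
\maketitle

\begin{abstract}
The Gram-Gauss-Newton (GGN) method trains a neural network by solving a kernel regression with the current neural tangent kernel (NTK) at each step. Its known guarantees require a network so wide that this kernel barely changes. In this paper, we remove that requirement. For any smooth architecture whose linear output layer starts at zero, we prove that mini-batch GGN with suitable constant hyper-parameters reaches the regularized test error of its initial kernel, up to any additive tolerance, in polynomially many steps. No condition is placed on the width, the output scale or the eigenvalues of any Gram matrix. Movement of the hidden weights, which is an error term in NTK analyses, lowers our bound. The result extends to classification and to ReLU networks with arbitrarily small activation noise. We also treat nonzero output layers, and show that GGN fits arbitrary labels whenever the initial output vanishes and the initial Gram matrix is invertible. For $n$ generic points in $\bbR^d$, this takes only $2\lceil n/d\rceil$ neurons. Gradient descent has no such guarantee: on a two-layer tanh network with two data points, it needs exponentially many steps to halve the loss.
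\end{abstract}

\section{Introduction}
\label{sec:intro}

Second-order methods are usually studied as a way of speeding up training that would succeed anyway. The Gram-Gauss-Newton (GGN) method of \citet{cai2019} is a good example. At each step it linearizes the network and solves the resulting regression with the neural tangent kernel (NTK) \citep{jacot2018} on a mini-batch. Consider a two-layer network and $n$ data points whose limiting Gram matrix has least eigenvalue $\lambda_0$. \citet{cai2019} prove that full-batch GGN converges quadratically at width $\Omega(n^4/\lambda_0^4)$, and that mini-batch GGN converges linearly at width $\Omega(n^{18}/\lambda_0^{16})$.

At such widths the kernel is almost constant, the network learns no features, and gradient descent converges too. This is the kernel, or lazy, regime \citep{chizat2019}. \citet{cai2019} therefore present their theorems as motivation. They expect GGN to work for much narrower networks and for other architectures, and to outperform first-order methods there. The obstacle to proving this is that the kernel then changes by a large amount, and may degenerate before the target has been fitted. This leaves the following question:
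\begin{center}
\textit{Does GGN still learn when nothing keeps the kernel close to its initial value?}
\end{center}

We show that it does. Let $V(\theta_0)$ be the optimal value of population ridge regression with the initial kernel and ridge parameter $\delta$. Suppose that the output layer, or \emph{head}, starts at zero, and that all layers are trained by mini-batch GGN with step size $\eta$ and damping $\delta$. Our main result (Theorem~\ref{thm:zero}) says that the network $f_k$ after $k$ steps, with hidden weights $W_k$, satisfies
\begin{align}\label{equ:intro}
\norm{f_k-f^*}^2\le V(\theta_0)-\frac{\delta}{\eta k}|W_k-W_0|^2+\eps+(1-\eta)^k\norm{f^*}^2 .
\end{align}
Here $f^*$ is the regression function, so the left side is the excess test loss. The tolerance $\eps$ is controlled by the step size and the batch size. The nonlinearity of the network affects the running time, but it does not limit the accuracy. The same theorem shows that if the kernel improves during training, then GGN keeps the improvement.

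The proof combines two facts. First, Gauss-Newton steps move the output along the segment from $0$ to $f^*$, so the residual stays nearly parallel to the current output. Second, the current output can always be rescaled through the head. Thus the kernel is needed in only one direction, and in that direction it cannot degenerate. Damping, sampling and finite steps all push the iterates off the segment. Our main technical contribution is a potential function that absorbs the damping exactly and is stable under the other two effects.

The same argument handles nonzero heads (Theorem~\ref{thm:general}) and classification (Theorem~\ref{thm:convex}), which \citet{cai2019} leave to future work. Finally, we show that the guarantee separates GGN from gradient descent. There is a tanh regression problem that the initial features fit exactly, on which gradient descent saturates those features and stalls for exponentially many steps (Theorem~\ref{thm:gd}).

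\subsection{Related Works}

Most convergence proofs for second-order training stay near the initialization. This is the case for \citet{cai2019}, for natural gradient descent \citep{zhang2019fast}, for damped and stochastic Gauss-Newton methods \citep{cayci2024,cayci2025}, and for Newton's method in the infinite-width limit \citep{riedl2026}. The stochastic bound of \citet{cayci2025} needs no eigenvalue assumption, but it uses projected iterates and contains a curvature term that vanishes only as the width grows. The benchmark in \eqref{equ:intro} goes back to \citet{daniely2017}, who showed that SGD competes with the last-layer kernel of a sufficiently wide random network.

The closest work outside the kernel regime is that of \citet{arbel2023}, on the full-batch Gauss-Newton flow for two-layer mean-field networks. They prove convergence provided the flow does not blow up, and they exclude blow-up when the head is already nearly optimal. In their experiments, a zero head, small hidden weights and small steps lead to feature learning. \citet{chen2023} treats deep networks under a rank condition along the whole orbit. \citet{jiang2026} describe convergence in the feature learning regime as largely open. For gradient methods, the classical mean-field results concern the large-width limit \citep{chizat2018,mei2018}. Results for general architectures modify the training procedure \citep{kawaguchi2021} or conclude approximate stationarity \citep{wang2026}, as does the general theory of prox-linear methods \citep{drusvyatskiy2019}. To our knowledge, \eqref{equ:intro} is the first test error bound for a Gauss-Newton method that holds at every width and output scale.

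Several of our ingredients are known. That Newton-type flows move the output along a line is classical \citep{smale1976,zhang2019fast}. Rescaling the head was used to study loss landscapes by \citet{safran2016}. Together with a doubling of the network, it was used to study memorization by \citet{bubeck2020}, \citet{zhang2021} and \citet{madden2023}. Our potential is similar in spirit to the normalized margin of \citet{lyu2020}, and we control the sampling error by a leave-one-out argument in the manner of \citet{zhang2003}.

\section{Tangent Kernel Regression and the Gram-Gauss-Newton Method}
\label{sec:setup}

Let $(x,y)\sim\cD$ with $\bbE y^2<\infty$, and put $f^*(x)=\bbE[y\mid x]$ and $\sigma^2=\bbE(y-f^*(x))^2$. We write $\norm{h}^2=\bbE h(x)^2$ for functions and $|\cdot|$ for the Euclidean norm. The test loss of a predictor $h$ is then $\norm{h-f^*}^2+\sigma^2$. We consider networks of the form
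\[
f_\theta(x)=a^\top\phi(W,x),\qquad \theta=(a,W)\in\bbR^m,
\]
where $a$ is the head and $W$ collects all other parameters. Any scaling factors are part of $\phi$. For $v\in\bbR^m$, let $J_\theta v$ be the function $x\mapsto\nabla_\theta f_\theta(x)^\top v$. We abbreviate $f_k=f_{\theta_k}$ and $J_k=J_{\theta_k}$.

At step $k$, GGN draws a fresh batch $B_k$ of $b$ independent samples from $\cD$. Let $\bfJ\in\bbR^{b\times m}$ be the Jacobian on the batch, $\bfG=\bfJ\bfJ^\top$ the Gram matrix, and $\bff,\bfy$ the outputs and labels. Algorithm~1 of \citet{cai2019} is the update
\[
\theta_{k+1}=\theta_k-\bfJ^\top(\lambda\bfG+\alpha\bfI)^{-1}(\bff-\bfy).
\]
In terms of the step size $\eta=1/\lambda\in(0,1)$ and the damping $\delta=\alpha/(\lambda b)>0$, this reads
\begin{align}\label{equ:ggn}
\theta_{k+1}=\theta_k+\eta v_k,\qquad
v_k=\argmin_v\ \frac1b\sum_{(x,y)\in B_k}\big(y-f_k(x)-J_kv(x)\big)^2+\delta|v|^2 .
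\end{align}
In \emph{full-batch} GGN, $\cD$ is the uniform distribution on a training set and $B_k$ is that whole set.

We measure the quality of the tangent kernel at $\theta$ by its ridge regression value
\begin{align}\label{equ:V}
V(\theta)=\min_u\ \norm{f^*-f_0-J_\theta u}^2+\delta|u|^2 .
\end{align}
If $a_0=0$, then $f_0=0$ and $V(\theta_0)$ is the value of ridge regression on the features $\phi(W_0,\cdot)$, which may be random or pretrained. We also need the population version of the subproblem in \eqref{equ:ggn}, its optimal value, and the error caused by sampling:
\[
Q_k(v)=\norm{f^*-f_k-J_kv}^2+\delta|v|^2,\qquad P_k=\min_vQ_k(v),\qquad X_k=Q_k(v_k)-P_k\ge0 .
\]
Full-batch GGN has $X_k=0$. For mini-batches we have the following bound, proved in Appendix~\ref{app:prep}.

\begin{lem}[Sampling Error of One Step]\label{lem:loo}
Suppose that $|\nabla_\theta f_k(x)|\le\kappa$ for almost every $x$, and that $\chi:=(1+\kappa^2/\delta)/b\le1$. Then $\bbE[X_k\mid\theta_k]\le7\chi(P_k+\sigma^2)$.
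\end{lem}

\section{The Gram-Gauss-Newton Method Beyond the Kernel Regime}
\label{sec:main}

We introduce the potential function in Section~\ref{sec:potential} and state the convergence theorems in Section~\ref{sec:convergence}. Section~\ref{sec:complexity} derives complexity bounds, and Section~\ref{sec:classification} treats classification.

\subsection{A Potential Function for GGN}
\label{sec:potential}

An ideal Gauss-Newton step multiplies the residual by $1-\eta$. Starting from $f_0=0$, it would give $f_k=t_kf^*$, where
\[
t_k=1-(1-\eta)^k .
\]
This suggests following the rescaled network $f_k/t_k$, whose head is $a_k/t_k$. For $k\ge1$ we define $S_k\ge0$ by
\begin{align}\label{equ:S}
S_k^2=\norm{f^*-\frac{f_k}{t_k}}^2+\delta(1-t_k)\Big|\frac{a_k}{t_k}\Big|^2 .
\end{align}
The only structural property of the network that we use is
\begin{align}\label{equ:euler}
J_\theta(a,0)=f_\theta .
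\end{align}
By \eqref{equ:euler}, the step $v=\frac{1-t_k}{t_k}(a_k,0)$ turns $f_k$ into $f_k/t_k$. Evaluating $Q_k$ at this step gives
\begin{align}\label{equ:key}
P_k\le S_k^2\qquad(k\ge1),
\end{align}
wherever the hidden weights may be. This inequality takes the place of the usual lower bound on the least eigenvalue of the Gram matrix.

\subsection{Convergence Analysis for Networks of Any Width}
\label{sec:convergence}

\paragraph{Regularity of the network.} Let $B(D)=\{\theta:|\theta-\theta_0|\le D\}$. We need local bounds on the derivatives, but we do not need them to be small.

\begin{asmp}[Local Regularity]\label{asmp:reg}
There is $\nu\in(0,1]$ such that, for every $D>0$, there are finite $\kappa(D)$ and $\beta(D)$ with the following property. For all $\theta,\theta'\in B(D)$,
\[
|\nabla_\theta f_\theta(x)|\le\kappa(D)\ \text{ almost surely},\qquad
\norm{f_{\theta'}-f_\theta-J_\theta(\theta'-\theta)}\le\beta(D)\,|\theta'-\theta|^{1+\nu}.
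\]
\end{asmp}

Every $C^2$ network with bounded inputs satisfies this with $\nu=1$, including networks with attention and regularized layer normalization. ReLU networks of any depth satisfy it with $\nu=1/2$ if independent noise of any size $s>0$ is added to the pre-activations (Lemma~\ref{lem:relu}). Consider in particular fully connected, convolutional or residual networks of fixed depth, whose activation is either such a noisy ReLU or has two bounded derivatives. For these, the chain rule bounds $\kappa$ and $\beta$ by polynomials in $D$, $|\theta_0|$, the network size, the input bound and $1/s$.

\paragraph{Choice of hyper-parameters.} Fix the damping $\delta>0$, a total time $\tau>0$ and a failure probability $\zeta\in(0,1)$. We run $K>\tau$ steps of size $\eta=\tau/K$. Given an error scale $U>0$, put
\begin{align}\label{equ:constants}
D=\frac{2\tau U}{\sqrt\delta},\qquad\kappa=\kappa(D),\qquad\beta=\beta(D),\qquad\Lambda=1+\tau+\log K .
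\end{align}
For $0<\eps\le U^2$, we call $(K,b)$ \emph{admissible for $(U,\eps)$} if
\begin{align}\label{equ:admissible}
12\,\beta\,\eta^\nu\,U\Big(\frac{U^2}{\delta}\Big)^{\frac{1+\nu}2}\Lambda\le\eps
\qquad\text{and}\qquad
b\ge14\Big(1+\frac{\kappa^2}{\delta}\Big)\frac{(U^2+\sigma^2)\Lambda}{\eps\zeta}.
\end{align}
Since $D$ does not depend on $K$ or $b$, admissible pairs exist for every network. For full-batch GGN, the second condition is dropped and the conclusions below hold deterministically. Note that a small $\eta$ does not force lazy training, because the total time $\tau$ stays fixed.

We first consider a zero head, as in the Fixup initialization \citep{zhang2019fixup} used in the experiments of \citet{cai2019}. Define the running averages
\[
\overline V_j=\frac{\sum_{i<j}(1-\eta)^i\,V(\theta_i)}{\sum_{i<j}(1-\eta)^i},\qquad\text{so that }\overline V_1=V(\theta_0).
\]

\begin{thm}[Convergence of Mini-batch GGN at Any Width]\label{thm:zero}
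Suppose that Assumption~\ref{asmp:reg} holds and $a_0=0$. Let $U^2\ge V(\theta_0)+\eps$, and let $(K,b)$ be admissible for $(U,\eps)$. Then with probability at least $1-\zeta$, the following hold for all $1\le k\le K$.

1) GGN matches its initial kernel, and any movement of the hidden weights improves the bound:
\begin{align}\label{equ:thm1a}
\norm{f_k-f^*}^2\le V(\theta_0)-\frac{\delta}{\eta k}|W_k-W_0|^2+\eps+(1-\eta)^k\norm{f^*}^2 .
\end{align}

2) GGN matches the best running average of the kernels that it has visited:
\begin{align}\label{equ:thm1b}
\norm{f_k-f^*}^2\le\min_{1\le j\le k}\overline V_j+\eps+(1-\eta)^k\norm{f^*}^2 .
\end{align}
\end{thm}

With a nonzero head, the initial NTK has contributions from all layers, and can be much richer than the last-layer kernel. A standard way to combine this with zero initial output is a \emph{mirrored} network. This is $f_\theta=g_{\theta^+}-g_{\theta^-}$, where $g$ has a linear head, $\theta=(\theta^+,\theta^-)$ and $\theta^+_0=\theta^-_0$. The two copies are not tied during training, and the head of $f$ is $a=(a^+,a^-)$.

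\begin{thm}[Convergence of Mini-batch GGN from a Nonzero Head]\label{thm:general}
Suppose that Assumption~\ref{asmp:reg} holds, and that $V_0,R_0>0$ satisfy one of the following.
\begin{itemize}
\item[(a)] The network is mirrored and $V(\theta_0)\le V_0$. For almost every $x$, the function $g$ is $C^3$ in its parameters, with third derivative of norm at most $\beta_3$ on the unit ball around $\theta_0^+$. The radius is $R_0=\min\{1,\delta^{1/4}/(2\sqrt{\beta_3})\}$.
\item[(b)] The initialization is arbitrary, and $V(\theta)\le V_0$ for all $\theta\in B(R_0)$.
\end{itemize}
Put
\[
\omega=\sqrt{|a_0|^2+\norm{f_0}^2/\delta},\qquad U=\Big(2+\frac{3\omega}{R_0}\Big)\sqrt{V_0},
\]
and let $(K,b)$ be admissible for $(U,V_0/4)$. Then with probability at least $1-\zeta$, for all $1\le k\le K$,
\[
\norm{f_k-f^*}^2\le U^2+(1-\eta)^k\max\big\{\norm{f^*}^2,\norm{f^*-f_0}^2\big\}.
\]
\end{thm}

The iterates are not required to stay in $B(R_0)$. That ball is used only for a start-up phase.

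To read case (a), suppose that $\norm{f^*-J_0u}^2\le\eps$ for some $|u|\le R$, where $0<\eps\le R^2$. Taking $\delta=\eps/R^2$ and $V_0=2\eps$ gives
\[
U^2\le2\big(2+3|a_0|+6|a_0|\sqrt{\beta_3}\big)^2R\sqrt\eps .
\]
In particular, on a smooth mirrored network of any width, GGN learns every target in the span of the initial tangent features to arbitrary accuracy, even from noisy labels.

\paragraph{Proof sketch for Theorems~\ref{thm:zero} and \ref{thm:general}.}
Ignore the sampling error and the Taylor remainder of a single step, and let $q_k=\eta/t_{k+1}$. The rescaled network then evolves by averaging:
\[
\frac{f_{k+1}}{t_{k+1}}=(1-q_k)\frac{f_k}{t_k}+q_k(f_k+J_kv_k).
\]
The rescaled head also evolves by averaging, but with different weights. The factor $1-t_k$ in \eqref{equ:S} compensates for the difference. Convexity and \eqref{equ:key} give
\[
S_{k+1}^2\le(1-q_k)S_k^2+q_kP_k\le S_k^2 .
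\]
With a zero head, $S_1^2\le V(\theta_0)$, so this bound persists. The errors that we ignored enter with the weights $q_k$, whose sum is at most $\Lambda$. Moreover $\delta|v_k|^2\le P_k$, which bounds the length of the trajectory without reference to $\kappa$ or $\beta$.

With a nonzero head, $S_k$ is large while $t_k$ is small. We first follow a version of the potential centered at $\theta_0$, and switch to $S_k$ once $t_k$ has grown. The full proofs are in Appendices~\ref{app:prep}--\ref{app:general}.

\subsection{Analysis of the Iteration and Sample Complexity}
\label{sec:complexity}

Below, $\tilde O$ hides powers of $\Lambda$. We first compare GGN with the best linear predictor on the initial features.

\begin{cor}[Test Loss]\label{cor:test}
Suppose that Assumption~\ref{asmp:reg} holds, $a_0=0$ and $\bbE y^2\le1$. Let $R>0$ and $\eps\in(0,1/2)$. With suitable constant hyper-parameters, GGN satisfies, with probability at least $1-\zeta$,
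\[
\bbE_{x,y}\big(f_K(x)-y\big)^2\le\min_{|u|\le R}\bbE_{x,y}\big(u^\top\phi(W_0,x)-y\big)^2+3\eps .
\]
The batch size is $b=\tilde O\big((\eps+\kappa^2R^2)/(\eps^2\zeta)\big)$. The number of steps is $K=\tilde O(1+\beta R^2/\eps^2)$ if $\nu=1$, and $K=\tilde O(1+\beta^2R^3/\eps^{7/2})$ if $\nu=1/2$. Here $\kappa$ and $\beta$ are evaluated at $D=\sqrt{8/\eps}\,R\log(1/\eps)$.
\end{cor}
\begin{proof}
We have $V(\theta_0)\le\norm{f^*}^2\le1$ and $\sigma^2\le1$. Apply \eqref{equ:thm1a} with $\delta=\eps/R^2$, $\tau=\log(1/\eps)$ and $U^2=2$, and solve \eqref{equ:admissible} for $K$ and $b$.
\end{proof}

Next we return to the problem of \citet{cai2019}, which is to fit $n$ training points with label vector $\bfy$. Let $\bfG_\theta$ be the $n\times n$ Gram matrix of the finite network, and suppose that $\lambda_0:=\lambda_{\min}(\bfG_{\theta_0})>0$. Let $\beta_0$ be a Lipschitz constant of the Jacobian matrix on $B(1)$, and put $R_0=\min\{1,\sqrt{\lambda_0}/(2\beta_0)\}$.

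\begin{cor}[Global Convergence of the Training Loss]\label{cor:train}
Suppose that the network is $C^2$, $f_0=0$ and $\lambda_0>0$. Let $\bfy$ be arbitrary, let $0<\eps<|\bfy|^2/n$, and put $R=2|\bfy|/\sqrt{\lambda_0}$ and $\Gamma=2+3|a_0|/R_0$. With suitable constant hyper-parameters, full-batch GGN reaches mean squared error at most $\eps$ in
\[
K=\tilde O\big(1+\beta(D)R^2\Gamma^4/\sqrt\eps\big)
\]
steps, where $D=2\tau R\Gamma$ and $\tau=\log(2|\bfy|^2/(n\eps))$.
\end{cor}
\begin{proof}
On $B(R_0)$, the least singular value of the Jacobian is at least $\sqrt{\lambda_0}/2$. So $J_\theta u=f^*$ has a solution with $|u|\le R$, and Theorem~\ref{thm:general}(b) applies with $V_0=\delta R^2$ and $U=\sqrt\delta R\Gamma$. Choose $\delta$ so that $U^2=\eps/2$. The first condition in \eqref{equ:admissible} becomes $48\beta R^2\Gamma^4\Lambda\eta\le\sqrt{\eps/2}$.
\end{proof}

If the vector $\bff_0$ of initial outputs is nonzero, the same argument applies with $R=2|\bfy-\bff_0|/\sqrt{\lambda_0}$. As $\delta\to0$, the relative error bound $U/\norm{f^*-f_0}$ then tends to $6|\bff_0|/(R_0\sqrt{\lambda_0})$, which does not depend on the labels.

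\paragraph{Two-layer networks of nearly minimal width.}
Let $\psi$ be real analytic and not a polynomial, with bounded first and second derivatives. Examples are tanh and softplus. Mirror the network $g(x)=\sum_{i\le p}a_i\psi(w_i^\top x)$, initialized with $a_i=\pm1$ and Gaussian $w_i\in\bbR^d$. \citet{madden2023} prove that the $pd\times n$ matrix whose $j$-th column is $(\psi'(w_i^\top x_j)x_j)_{i\le p}$ has rank $\min\{pd,n\}$ for Lebesgue-almost all weights and inputs. So for $p=\lceil n/d\rceil$ and almost every set of inputs, $\lambda_0>0$ almost surely. By Corollary~\ref{cor:train}, GGN then fits \emph{all} labels at width $2\lceil n/d\rceil$. The number of steps is polynomial in $n$, $d$, $1/\lambda_0$, $1/\eps$ and the norms of the data and the initial weights. This width is optimal up to a factor of about two, since a smooth model with fewer than $n$ parameters cannot represent all label vectors.

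\subsection{Extension to Classification}
\label{sec:classification}

Now let the head be a matrix, so that $f_\theta(x)$ is a vector. In Assumption~\ref{asmp:reg}, $\kappa$ then bounds the operator norm of the Jacobian. Let $\ell(\cdot,y)\ge0$ be convex and $L_\ell$-Lipschitz, as the cross-entropy loss is with $L_\ell=\sqrt2$. Put $\cL(h)=\bbE\,\ell(h(x),y)$ and assume that $\cL(0)<\infty$. Solving the tangent kernel problem for this loss gives the prox-linear form of GGN,
\begin{align}\label{equ:proxlinear}
\theta_{k+1}=\theta_k+\eta v_k,\qquad
v_k=\argmin_v\ \frac1b\sum_{(x,y)\in B_k}\ell\big(f_k(x)+J_kv(x),y\big)+\delta|v|^2 .
\end{align}
Updates of this kind have been tested on language models by \citet{abreu2025}. Define $V(\theta)=\min_u\{\cL(J_\theta u)+\delta|u|^2\}$, and define $\overline V_j$ from it as before.

\begin{thm}[Convergence of Mini-batch GGN for Convex Losses]\label{thm:convex}
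Suppose that Assumption~\ref{asmp:reg} holds and $a_0=0$. Let $\eps>0$ and $U^2=\cL(0)+\eps$. With the notation \eqref{equ:constants}, suppose that
\[
3L_\ell\,\beta\,\eta^\nu\Big(\frac{U^2}{\delta}\Big)^{\frac{1+\nu}2}\Lambda\le\eps
\qquad\text{and}\qquad
b\ge\frac{4L_\ell^2\kappa^2\Lambda}{\delta\eps\zeta}.
\]
Then with probability at least $1-\zeta$, the iterates \eqref{equ:proxlinear} satisfy, for all $1\le k\le K$,
\[
\cL(f_k)\le\min_{1\le j\le k}\overline V_j+\eps+(1-\eta)^k\cL(0)\le V(\theta_0)+\eps+(1-\eta)^k\cL(0).
\]
\end{thm}

\section{Comparison with Gradient Descent}
\label{sec:gd}

The benchmark $V(\theta_0)$ of Theorem~\ref{thm:zero} can be met by training the head alone. The content of the theorem is that GGN still meets it when every layer is trained. We now show that gradient descent can fail to do so. Consider the mean-field network and the two training points
\begin{align}\label{equ:example}
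f_\theta(x)=\frac1M\sum_{i=1}^Ma_i\tanh(w_ix),\qquad(x_1,y_1)=(1,\gamma),\qquad(x_2,y_2)=(2,0),
\end{align}
with mean squared error $L(\theta)$. Scaling the labels by $\gamma$ is equivalent to scaling the output by $1/\gamma$, so a large $\gamma>0$ is the usual way to leave the kernel regime \citep{chizat2019}.

\begin{thm}[Exponential Separation]\label{thm:gd}
There are absolute constants $c,C>0$ such that the following holds. Let $M\ge2$ and $a_0=0$. Let the initial weights $w_i$ be nonzero and not all of the same absolute value, as is almost surely the case for Gaussian weights. Put $w_{\min}=\min\{1,|w_1|,\dots,|w_M|\}$, and let $\gamma^2\ge C/w_{\min}$.

1) Gradient descent $\theta_{k+1}=\theta_k-Mh_k\nabla L(\theta_k)$, with any step sizes $h_k\in(0,1/100]$, satisfies
\[
L(\theta_k)\ge L(\theta_0)/2\qquad\text{for all }k\le\exp(c\gamma^2).
\]

2) For every $\eps\in(0,1)$, full-batch GGN with suitable constant hyper-parameters reaches $L(\theta_K)\le\eps L(\theta_0)$ in $K=\tilde O(\gamma^2/\sqrt\eps)$ steps. The hidden constant depends only on the initialization.
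\end{thm}

The factor $M$ is the standard mean-field scaling of the learning rate. Once the neurons saturate, the stability threshold for training the head is $h_k\approx1$, so the range of step sizes is within a constant factor of that threshold. We make no claim about larger steps.

The failure has a simple cause. Gradient descent first fits the mean of the two labels, and in doing so it drives every neuron into saturation. After that, the features can hardly distinguish the two inputs. GGN fits the mean and the difference of the labels at the same rate, so it never loses the features that the difference requires.

\section{Conclusion and Discussions}
\label{sec:conclusion}

We have shown that GGN does not need a stable kernel. From a zero head, it matches its initial kernel in test error at every width and output scale, and it retains the gains of the kernels that it finds later. From any initialization with zero output and an invertible Gram matrix, it fits arbitrary labels. Gradient descent can need exponentially many steps from the same starting point.

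The results have limits. The step size must be small compared with the curvature of the network, and the batch size must be large compared with $\kappa^2/\delta$. So we do not cover the unit steps used in the experiments of \citet{cai2019}. The rates are polynomial in $1/\eps$, not quadratic, and the constants may grow exponentially with the depth. Batch normalization is excluded, as it is in the original algorithm. Finally, \eqref{equ:thm1b} turns an improvement of the kernel into an improvement of the test error, but we do not prove that the kernel improves. It does reduce that question to the analysis of an initial segment of training, which may be tractable for targets with low-dimensional structure.

\appendix

\section{Preparations for the Proofs}
\label{app:prep}

\paragraph{Notations.} Recall that $t_k=1-(1-\eta)^k$ and $q_k=\eta/t_{k+1}$. Then $q_0=1$ and
\begin{align}\label{equ:t}
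t_{k+1}=t_k+\eta(1-t_k),\qquad1-q_k=\frac{(1-\eta)t_k}{t_{k+1}},\qquad t_k\le\eta k .
\end{align}
Write $1-t_k=e^{-s}$, so that $s\ge\eta k$. Then $t_k/\sqrt{1-t_k}=2\sinh(s/2)\ge s$. Hence, for $k\ge1$,
\begin{align}\label{equ:sinh}
\frac{1-t_k}{t_k}\le\frac{\sqrt{1-t_k}}{t_k}\le\frac1{\eta k}.
\end{align}
In particular $q_k\le\eta+1/(k+1)$, and so $\sum_{k<K}q_k\le\Lambda$.

We use two potentials. For $k\ge1$, both have the form
\begin{align}\label{equ:Z}
Z_k^2=\norm{f^*-\bar f-\frac{f_k-\bar f}{t_k}}^2+\delta(1-t_k)\Big|\frac{z_k}{t_k}\Big|^2,\qquad\text{where }z_{k+1}=z_k+\eta\Pi v_k .
\end{align}
\begin{itemize}
\item The potential $S_k$ of \eqref{equ:S} has $\bar f=0$ and $z_k=(a_k,0)$, and $\Pi$ is the projection onto the head.
\item The centered potential $\tilde S_k$ has $\bar f=f_0$ and $z_k=\theta_k-\theta_0$, and $\Pi$ is the identity.
\end{itemize}
We set $\tilde S_0=0$. We set $S_0=0$ if $a_0=0$, and leave $S_0$ undefined otherwise. Thus $\bar f=f_0$ and $z_0=0$ whenever $Z_0$ is defined. Finally, let
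\[
c_k=q_k\,\beta\,\eta^\nu|v_k|^{1+\nu}.
\]
If $\theta_k,\theta_{k+1}\in B(D)$, then Assumption~\ref{asmp:reg} gives
\begin{align}\label{equ:remainder}
\norm{f_{k+1}-f_k-\eta J_kv_k}/t_{k+1}\le c_k .
\end{align}

We begin with the sampling error.

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Condition on $\theta_k$. Add an independent sample with index $b+1$ to the batch, and put $g_i=\nabla_\theta f_k(x_i)$ and $r_i=y_i-f_k(x_i)$. For fixed $v$, we have $\bbE(r_i-g_i^\top v)^2+\delta|v|^2=Q_k(v)+\sigma^2$.

Let $\bar v$ minimize $\sum_{i\le b+1}(r_i-g_i^\top v)^2+b\delta|v|^2$, and let $\bar r_i=r_i-g_i^\top\bar v$. Put $g=g_{b+1}$ and $H=\sum_{i\le b}g_ig_i^\top+b\delta\bfI$. Subtracting the normal equations of $v_k$ and $\bar v$ gives $v_k=\bar v-\bar r_{b+1}H^{-1}g$. Therefore, as vectors in $\bbR^{1+m}$,
\[
\big(r_{b+1}-g^\top v_k,\ \sqrt\delta\,v_k\big)=\big(\bar r_{b+1},\ \sqrt\delta\,\bar v\big)+\bar r_{b+1}\big(g^\top H^{-1}g,\ -\sqrt\delta\,H^{-1}g\big).
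\]
Since $H\succeq b\delta\bfI$, the last vector in parentheses has norm at most $b^{-1}\sqrt{\kappa^4/\delta^2+\kappa^2/\delta}\le\chi$. Take squared norms and expectations, and use that the $\bar r_i$ are identically distributed:
\[
\bbE Q_k(v_k)+\sigma^2\le(1+\chi)^2\,\bbE\big[\bar r_{b+1}^2+\delta|\bar v|^2\big]\le\frac{(1+\chi)^2}b\,\bbE\Big[\sum_{i\le b+1}\bar r_i^2+b\delta|\bar v|^2\Big].
\]
Comparing $\bar v$ with the minimizer of $Q_k$ bounds the last expectation by $(b+1)(P_k+\sigma^2)$. The lemma follows, because $1/b\le\chi$ and $(1+\chi)^3\le1+7\chi$.
\end{proof}

The next lemma describes one step of either potential.

\begin{lem}[One Step of the Potential]\label{lem:step}
Let $Z$ be $S$ or $\tilde S$, and let $k\ge0$ be such that $Z_k$ is defined.

(a) If $\theta_k,\theta_{k+1}\in B(D)$, then
\[
Z_{k+1}\le\Big((1-q_k)Z_k^2+q_kQ_k(v_k)-q_k\delta|v_k-\Pi v_k|^2\Big)^{1/2}+c_k .
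\]

(b) $\norm{f_k-f^*}^2\le t_kZ_k^2+(1-t_k)\norm{f^*-\bar f}^2$.

(c) If $\bar f=f_0$, then $P_k\le t_kZ_k^2+(1-t_k)V(\theta_k)$.
\end{lem}
\begin{proof}
First let $k\ge1$. We drop the index $k$, write $t'=t_{k+1}$, and put $\rho=f^*-\bar f-(f-\bar f)/t$.

(a). By \eqref{equ:t},
\begin{align}\label{equ:average}
\frac{f+\eta Jv-\bar f}{t'}=(1-q)\,\frac{f-\bar f}t+q\,(f+Jv-\bar f).
\end{align}
Subtract both sides from $f^*-\bar f$ and use convexity to get
\begin{align}\label{equ:function}
\norm{f^*-\bar f-\frac{f+\eta Jv-\bar f}{t'}}^2\le(1-q)\norm{\rho}^2+q\norm{f^*-f-Jv}^2 .
\end{align}
Since $t'=t+\eta(1-t)$, the Cauchy--Schwarz inequality gives
\[
\frac{|z+\eta\Pi v|^2}{t'}\le\frac{|z|^2}t+\frac{\eta|\Pi v|^2}{1-t}.
\]
Multiplying by $(1-t')/t'=(1-\eta)(1-t)/t'$, we obtain
\begin{align}\label{equ:penalty}
(1-t')\Big|\frac{z+\eta\Pi v}{t'}\Big|^2\le(1-q)(1-t)\Big|\frac zt\Big|^2+q|\Pi v|^2 .
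\end{align}
Add $\delta$ times \eqref{equ:penalty} to \eqref{equ:function}, and use $|\Pi v|^2=|v|^2-|v-\Pi v|^2$. This proves (a) without the term $c_k$ if $f_{k+1}$ is replaced by $f+\eta Jv$ in $Z_{k+1}$. By \eqref{equ:remainder} and the triangle inequality in $L^2\times\bbR^m$, that replacement changes $Z_{k+1}$ by at most $c_k$.

(b), (c). For every $u\in\bbR^m$,
\[
f^*-f-(1-t)Ju=t\rho+(1-t)(f^*-\bar f-Ju).
\]
Convexity with $u=0$ gives (b). For (c), let $u$ attain $V(\theta_k)$. Convexity and $(1-t)^2\le1-t$ give $P_k\le Q_k((1-t)u)\le t\norm{\rho}^2+(1-t)V(\theta_k)$.

For $k=0$ we have $t=0$, $t'=\eta$, $q=1$, $z=0$ and $f=\bar f$. So \eqref{equ:function} and \eqref{equ:penalty} hold with the terms containing $1-q$ omitted, and (a) follows as before. Parts (b) and (c) are equalities.
\end{proof}

We now show that the accumulated errors stay below $\eps$ for as long as $P_k\le U^2$.

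\begin{lem}[Accumulated Errors]\label{lem:errors}
Let $(K,b)$ be admissible for $(U,\eps)$, and put $e_j=q_jX_j+3Uc_j$. With probability at least $1-\zeta$, the following hold for every $1\le k\le K$ such that $P_j\le U^2$ for all $j<k$.

(a) $|\theta_k-\theta_0|\le\eta k\,\big(\max_{j<k}\sqrt{P_j}+\sqrt\eps\big)/\sqrt\delta\le D$.

(b) $\sum_{j<k}e_j\le\eps$.

(c) If $Z$ is $S$ or $\tilde S$, $j<k$, and $Z_j$ is defined and at most $U$, then
\begin{align}\label{equ:recursion}
Z_{j+1}^2\le(1-q_j)Z_j^2+q_jP_j-q_j\delta|v_j-\Pi v_j|^2+e_j .
\end{align}
\end{lem}
\begin{proof}
Let $I_j$ be the indicator that $\theta_j\in B(D)$ and $P_j\le U^2$. It is a function of $\theta_j$. Condition \eqref{equ:admissible} implies $\chi\le1$, so Lemma~\ref{lem:loo} gives
\[
\bbE\sum_{j<K}q_jI_jX_j\le7\chi(U^2+\sigma^2)\Lambda\le\zeta\eps/2 .
\]
By Markov's inequality, $\sum_{j<K}q_jI_jX_j\le\eps/2$ with probability at least $1-\zeta$. For full-batch GGN this always holds. We work on this event.

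(a). We use induction on $k$. By the induction hypothesis and $\theta_0\in B(D)$, we have $I_j=1$ for all $j<k$. Hence $\sum_{j<k}q_jX_j\le\eps/2$. Since $\eta^2=\eta t_{j+1}q_j$ and $t_{j+1}\le\eta k$, the Cauchy--Schwarz inequality gives
\[
\sum_{j<k}\eta\sqrt{X_j}\le\Big(\sum_{j<k}\eta t_{j+1}\Big)^{1/2}\Big(\sum_{j<k}q_jX_j\Big)^{1/2}\le\eta k\sqrt\eps .
\]
Now $\delta|v_j|^2\le Q_j(v_j)=P_j+X_j$, and summing $\eta|v_j|$ gives the first inequality. The second follows from $\eta k\le\tau$ and $\eps\le U^2$.

(b). Since $(1+\nu)/2\le1$, we have $|v_j|^{1+\nu}\le(U^2/\delta)^{(1+\nu)/2}(1+X_j/U^2)$. Moreover $\sum_{j<k}q_j(1+X_j/U^2)\le\Lambda+\frac12\le\frac32\Lambda$. Therefore
\begin{align}\label{equ:sumc}
\sum_{j<k}c_j\le\frac32\,\beta\,\eta^\nu\Big(\frac{U^2}\delta\Big)^{\frac{1+\nu}2}\Lambda .
\end{align}
By \eqref{equ:admissible}, this is at most $\eps/(8U)$. So $\sum_{j<k}e_j\le\eps/2+3\eps/8\le\eps$.

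(c). By (a), Lemma~\ref{lem:step}(a) applies. The expression under its square root is at most $U^2+\eps/2\le\frac32U^2$, and $c_j\le U/8$. Squaring therefore adds at most $(2\sqrt{3/2}+1/8)Uc_j\le3Uc_j$ to that expression.
\end{proof}

The last lemma verifies Assumption~\ref{asmp:reg} for ReLU networks.

\begin{lem}[ReLU Networks with Activation Noise]\label{lem:relu}
Suppose that the inputs are bounded, and that $\phi$ is computed by a finite feedforward circuit of sums, products and $N$ ReLU units. Let unit $i$ output $\max\{0,p_i+s\xi_i\}$, where $p_i$ is its pre-activation and $s\in(0,1]$. The $\xi_i$ are uniform on $[-1,1]$, are independent of each other and of the data, and are regarded as part of the input. Then Assumption~\ref{asmp:reg} holds with $\nu=1/2$, with $\kappa(D)$ independent of $s$, and with $\beta(D)=O(s^{-1/2})$.
\end{lem}
\begin{proof}
For each fixed activation pattern, $f_\theta$ is a polynomial in $(\theta,x,\xi)$, and backpropagation returns the gradient of this polynomial. Let $\kappa$ and $H$ bound the gradients and Hessians in $\theta$ of these finitely many polynomials on $B(D)$. Increase $\kappa$ so that $f_\theta$ and all $p_i$ are $\kappa$-Lipschitz in $\theta\in B(D)$. These bounds can be taken uniform in $x$, $\xi$ and $s$.

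Let $h=|\theta'-\theta|\le2D$. If $|p_i(\theta)+s\xi_i|>\kappa h$ for every $i$, then $\theta$ and $\theta'$ have the same pattern, and the Taylor remainder is at most $Hh^2/2$. Since $p_i(\theta)$ is independent of $\xi_i$, the complementary event has probability at most $N\kappa h/s$. On that event the remainder is at most $2\kappa h$. Its $L^2$ norm is therefore at most $\big(H\sqrt D+2\kappa^{3/2}\sqrt{N/s}\big)h^{3/2}$.
\end{proof}

Removing the noise changes the features and outputs by $O(s)$, uniformly on $B(D)$. The radius $D$ in Corollary~\ref{cor:test} does not depend on $s$. So that corollary holds, up to an additional $O(s)$, when the noise is used only during training.

\section{Proof of Theorem~\ref{thm:zero}}
\label{app:zero}

We work on the event of Lemma~\ref{lem:errors} with $Z=S$. Write $v_j^W=v_j-\Pi v_j$ for the hidden part of the step. We first show by induction on $k\ge1$ that $P_j\le U^2$ for all $j<k$, and that
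\begin{align}\label{equ:invariant}
S_k^2+\delta\sum_{j<k}q_j|v_j^W|^2\le V(\theta_0)+\sum_{j<k}e_j\le V(\theta_0)+\eps .
\end{align}
For $k=1$, this follows from $P_0=V(\theta_0)$, $q_0=1$ and Lemma~\ref{lem:errors}. Suppose that it holds for some $k<K$. By \eqref{equ:key}, $P_k\le S_k^2\le U^2$. So Lemma~\ref{lem:errors} applies at $k+1$, and \eqref{equ:recursion} gives
\begin{align}\label{equ:monotone}
S_{k+1}^2\le S_k^2-q_k\delta|v_k^W|^2+e_k .
\end{align}
This completes the induction.

\paragraph{Part 1.} By the Cauchy--Schwarz inequality,
\[
|W_k-W_0|^2\le\Big(\sum_{j<k}\eta t_{j+1}\Big)\sum_{j<k}q_j|v_j^W|^2\le\eta k\,t_k\sum_{j<k}q_j|v_j^W|^2 .
\]
Multiplying \eqref{equ:invariant} by $t_k\le1$ thus gives $t_kS_k^2+\frac\delta{\eta k}|W_k-W_0|^2\le V(\theta_0)+\eps$. Lemma~\ref{lem:step}(b) now yields \eqref{equ:thm1a}.

\paragraph{Part 2.} Since $\bar f=0=f_0$, we may insert Lemma~\ref{lem:step}(c) into \eqref{equ:recursion}. By \eqref{equ:t}, we have $1-q_i+q_it_i=t_i/t_{i+1}$ and $q_i(1-t_i)=\eta(1-\eta)^i/t_{i+1}$. Hence
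\[
t_{i+1}S_{i+1}^2\le t_iS_i^2+\eta(1-\eta)^iV(\theta_i)+t_{i+1}e_i .
\]
Sum over $i<j$ and divide by $t_j=\sum_{i<j}\eta(1-\eta)^i$. This gives $S_j^2\le\overline V_j+\sum_{i<j}e_i$. Applying \eqref{equ:monotone} from step $j$ to step $k$, we get $S_k^2\le\overline V_j+\eps$ for every $1\le j\le k$. Lemma~\ref{lem:step}(b) now yields \eqref{equ:thm1b}.\qed

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\paragraph{Proof idea.} During the start-up phase we need a substitute for \eqref{equ:key} that involves the centered potential. In case (b), it is Lemma~\ref{lem:step}(c). In case (a), we use that a mirrored network is odd in $\theta^+-\theta^-$. This difference therefore acts like a head that starts at zero, up to a cubic error.

\begin{lem}[Mirrored Networks]\label{lem:mirror}
In case (a), if $k\ge1$ and $\theta_k\in B(1)$, then
\[
\sqrt{P_k}\le\tilde S_k+\mu_k,\qquad\text{where }\mu_k=\frac{1-t_k}{4t_k}\,\beta_3|\theta_k-\theta_0|^3 .
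\]
\end{lem}
\begin{proof}
Let $\Delta=(\theta_k^+-\theta_k^-)/2$ and $u=(\Delta,-\Delta)$. Since $\theta_0^+=\theta_0^-$, the vector $u$ is an orthogonal projection of $\theta_k-\theta_0$. So $\sqrt2|\Delta|=|u|\le|\theta_k-\theta_0|$.

Fix $x$, and for $s\in[-1,1]$ let $\varphi(s)$ be the value of $g$ at the parameter $(\theta_k^++\theta_k^-)/2+s\Delta$. These parameters lie in the unit ball around $\theta_0^+$. We have $f_k(x)=\int_{-1}^1\varphi'(s)\,ds$ and $J_ku(x)=\varphi'(1)+\varphi'(-1)$. The error bound for the trapezoidal rule gives
\[
|f_k(x)-J_ku(x)|\le\tfrac23\sup|\varphi'''|\le\tfrac23\beta_3|\Delta|^3\le\tfrac14\beta_3|\theta_k-\theta_0|^3 .
\]
Now take $v=\frac{1-t_k}{t_k}u$. Then $f^*-f_k-J_kv=(f^*-f_k/t_k)+\frac{1-t_k}{t_k}(f_k-J_ku)$. Since $f_0=0$, the triangle inequality gives $\sqrt{Q_k(v)}\le\tilde S_k+\mu_k$.
\end{proof}

\paragraph{Formal proof.} We work on the event of Lemma~\ref{lem:errors} with $\eps=V_0/4$. Note that $U^2\ge4V_0$. Put
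\[
\tau_0=\frac{R_0\sqrt\delta}{3\sqrt{V_0}},\qquad N=\lfloor\tau_0/\eta\rfloor .
\]
Set $\mu_0=0$, and in case (b) set $\mu_k=0$ for all $k$.

\emph{Start-up phase.} We show by induction that, for $0\le k\le\min\{N,K-1\}$,
\begin{align}\label{equ:startup}
P_k\le4V_0,\qquad q_k\mu_k\le\frac{3\sqrt{V_0}}{16}\cdot\frac{\eta^2k}{\tau_0^2},\qquad
\tilde S_{k+1}^2\le V_0+\sum_{j\le k}\big(e_j+4\sqrt{V_0}\,q_j\mu_j\big).
\end{align}
Since $\sum_{j\le N}j\le N^2\le\tau_0^2/\eta^2$, these bounds up to $k$ and Lemma~\ref{lem:errors}(b) imply
\begin{align}\label{equ:twoV}
\tilde S_{k+1}^2\le V_0+\tfrac14V_0+\tfrac34V_0=2V_0 .
\end{align}
For $k=0$, \eqref{equ:startup} follows from $P_0=V(\theta_0)\le V_0$ and \eqref{equ:recursion}. Let $k\ge1$, and suppose that \eqref{equ:startup} holds for all smaller indices. Lemma~\ref{lem:errors}(a) gives
\[
|\theta_k-\theta_0|\le3\eta k\sqrt{V_0/\delta}=R_0\,\eta k/\tau_0\le R_0 .
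\]
We claim that
\begin{align}\label{equ:Pk}
P_k\le\max\{V_0,\tilde S_k^2\}+4\sqrt{V_0}\,\mu_k\qquad\text{and}\qquad\mu_k\le\tfrac3{16}\sqrt{V_0}.
\end{align}
In case (b), this follows from Lemma~\ref{lem:step}(c). In case (a), we have $\beta_3R_0^2\le\sqrt\delta/4$, so
\[
\beta_3|\theta_k-\theta_0|^3\le3\eta k\sqrt{V_0/\delta}\cdot\beta_3R_0^2\Big(\frac{\eta k}{\tau_0}\Big)^2\le\frac{3\sqrt{V_0}}4\cdot\frac{(\eta k)^3}{\tau_0^2}.
\]
By \eqref{equ:sinh}, we have $(1-t_k)/t_k\le1/(\eta k)$ and $q_k(1-t_k)/t_k\le\eta(1-t_k)/t_k^2\le\eta/(\eta k)^2$. These give the bound on $\mu_k$ in \eqref{equ:Pk} and the bound on $q_k\mu_k$ in \eqref{equ:startup}. The bound on $P_k$ follows by squaring Lemma~\ref{lem:mirror}, because $2\tilde S_k+\mu_k\le(2\sqrt2+\frac3{16})\sqrt{V_0}\le4\sqrt{V_0}$.

By \eqref{equ:Pk} and $\tilde S_k^2\le2V_0$, we have $P_k\le4V_0$. So \eqref{equ:recursion} applies and gives
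\[
\tilde S_{k+1}^2\le\max\{V_0,\tilde S_k^2\}+4\sqrt{V_0}\,q_k\mu_k+e_k .
\]
This completes the induction. For $k\le N+1$, the theorem now follows from \eqref{equ:twoV} and Lemma~\ref{lem:step}(b).

\emph{Main phase.} Suppose that $k_0:=N+1<K$, and write $t=t_{k_0}$. We have
\[
f^*-\frac{f_{k_0}}t=\Big(f^*-f_0-\frac{f_{k_0}-f_0}t\Big)-\frac{1-t}tf_0,\qquad a_{k_0}=(a_{k_0}-a_0)+a_0 .
\]
The triangle inequality, \eqref{equ:sinh} and $\eta k_0>\tau_0$ give
\[
S_{k_0}\le\tilde S_{k_0}+\frac{\sqrt{1-t}}t\sqrt\delta\,\omega\le\sqrt{2V_0}+\frac{\sqrt\delta\,\omega}{\tau_0}=\Big(\sqrt2+\frac{3\omega}{R_0}\Big)\sqrt{V_0}.
\]
Since $\sqrt2+\frac12<2$, it follows that $S_{k_0}^2+\eps\le U^2$. As in Appendix~\ref{app:zero}, induction with \eqref{equ:key} and \eqref{equ:recursion} now gives
\[
P_k\le S_k^2\le S_{k_0}^2+\sum_{k_0\le j<k}e_j\le U^2\qquad(k_0\le k\le K).
\]
Lemma~\ref{lem:step}(b) finishes the proof.\qed

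\section{Proof of Theorem~\ref{thm:convex}}
\label{app:convex}

Put $Q_k(v)=\cL(f_k+J_kv)+\delta|v|^2$, and define $P_k$ and $X_k$ from it as before. In place of $S_k^2$, we use $\Psi_0=0$ and
\[
\Psi_k=\cL(f_k/t_k)+\delta(1-t_k)|a_k/t_k|^2\qquad(k\ge1).
\]
For $k\ge1$, the step $\frac{1-t_k}{t_k}(a_k,0)$ again shows that $P_k\le\Psi_k$. Convexity of $\cL$, applied to $f_k+(1-t_k)J_ku=t_k(f_k/t_k)+(1-t_k)J_ku$, gives
\begin{align}\label{equ:convexcompare}
P_k\le t_k\Psi_k+(1-t_k)V(\theta_k),\qquad\cL(f_k)\le t_k\Psi_k+(1-t_k)\cL(0).
\end{align}
For $k=0$, these are equalities. Next, suppose that $\theta_k,\theta_{k+1}\in B(D)$. Apply convexity to \eqref{equ:average} with $\bar f=0$, add $\delta$ times \eqref{equ:penalty}, and use \eqref{equ:remainder} with $|\cL(h)-\cL(h')|\le L_\ell\norm{h-h'}$. We obtain
\begin{align}\label{equ:convexstep}
\Psi_{k+1}\le(1-q_k)\Psi_k+q_kP_k+e_k,\qquad\text{where now }e_k=q_kX_k+L_\ell c_k .
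\end{align}

For the sampling error we use Corollary~13.6 of \citet{shalev2014}. It states that if a loss is convex and $G$-Lipschitz in $v$, then at the minimizer of the empirical loss on $b$ samples plus $\delta|v|^2$, the expected gap between the population loss and the empirical loss is at most $2G^2/(\delta b)$. When $\theta_k\in B(D)$, this applies with $G=L_\ell\kappa$. The expected minimum of the empirical objective is at most $P_k$, so $\bbE[X_k\mid\theta_k]\le2L_\ell^2\kappa^2/(\delta b)$. By Markov's inequality and the condition on $b$, with probability at least $1-\zeta$,
\[
\sum_{k<K}q_kX_k\mathbf 1\{\theta_k\in B(D)\}\le\eps/2 .
\]

We work on this event. Since $\ell\ge0$, we still have $\delta|v_j|^2\le P_j+X_j$. So the proofs of Lemma~\ref{lem:errors}(a) and of \eqref{equ:sumc} apply unchanged. Together with the condition on $\eta$, they show that if $P_j\le U^2$ for all $j<k$, then $\theta_0,\dots,\theta_k\in B(D)$ and $\sum_{j<k}e_j\le\eps$.

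We have $P_0=V(\theta_0)\le\cL(0)$. Induction with \eqref{equ:convexstep} therefore gives $P_k\le\Psi_k\le V(\theta_0)+\sum_{j<k}e_j\le U^2$ for all $1\le k\le K$. Thus \eqref{equ:convexstep} holds for all $k<K$. Inserting the two bounds on $P_i$ gives
\[
t_{i+1}\Psi_{i+1}\le t_i\Psi_i+\eta(1-\eta)^iV(\theta_i)+t_{i+1}e_i\quad(i\ge0),\qquad\Psi_{i+1}\le\Psi_i+e_i\quad(i\ge1).
\]
Using the first for $i<j$ and the second for $j\le i<k$, we get $\Psi_k\le\overline V_j+\eps$. The second inequality in \eqref{equ:convexcompare} finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:gd}}
\label{app:gd}

\paragraph{Part 1.} Let $r_1=\gamma-f(1)$ and $r_2=-f(2)$, so that $L=\frac12(r_1^2+r_2^2)$ and $L(\theta_0)=\gamma^2/2$. In a step of size $h$, each neuron $(a,w)$ moves to
\[
a'=a+h\,(r_1\tanh w+r_2\tanh2w),\qquad w'=w+ha\,(r_1\sech^2w+2r_2\sech^22w).
\]
The map $(a,w)\mapsto(-a,-w)$ preserves $f$ and commutes with this update. So we may assume that every neuron starts with $w\ge w_{\min}$.

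If all $a_i$ and $w_i$ are nonnegative, then $f(1)\le f(2)$. In that case $r_1-r_2\ge\gamma$, and so $L\ge\gamma^2/4$. It therefore suffices to show that all parameters stay nonnegative.

Put $T_k=\sum_{j<k}h_j$. Let $k_1,k_2,k_3$ be the first indices at which $T_k$ reaches $0.03$, $0.06$ and $0.09$. Then $T_{k_3}\le0.1$, and consecutive $T_{k_i}$ differ by at least $0.02$. If $T_k$ never reaches $0.09$, the induction in the first stage already proves the claim.

\emph{First stage: the neurons saturate.} Let $k<k_3$, and suppose that every neuron has $0\le a\le\gamma T_k$ and $w>0$. Then $0.9\gamma\le r_1\le\gamma$ and $-0.1\gamma\le r_2\le0$. Since $\tanh2w\le2\tanh w$ and $\sech2w\le\sech w$,
\[
0.7\,h\gamma\tanh w\le a'-a\le h\gamma,\qquad w'-w\ge0.7\,h\gamma a\sech^2w .
\]
By induction, these bounds hold up to step $k_3$, and all parameters are nondecreasing until then.

At step $k_1$, we have $a\ge0.021\gamma\tanh w_{\min}\ge\gamma w_{\min}/100$. If some neuron had $w<3$ at step $k_2$, its weight would have increased by at least $0.014\,\gamma^2w_{\min}\sech^2(3)/100$. This exceeds $3$ for large $C$, a contradiction. So all neurons have $w\ge3$ at step $k_2$, and each $a$ then gains at least $0.014\gamma\tanh3$ by step $k_3$. Thus, at step $k_3$,
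\[
w_i\ge3,\qquad\gamma/100\le a_i\le\gamma/10\qquad\text{for all }i .
\]

\emph{Second stage: the neurons stay saturated.} For $k\ge k_3$, write $a_i=a_i(k_3)+A-d_i$. Here $A$ and $d_i$ vanish at step $k_3$ and evolve by
\[
A'=A+h(r_1+r_2),\qquad d_i'=d_i+h\big(r_1(1-\tanh w_i)+r_2(1-\tanh2w_i)\big).
\]
Let $\bar a$ be the mean of the $a_i$. We show by induction that, for $k_3\le k\le\exp(\gamma^2/10^5)$,
\begin{align}\label{equ:trap}
w_i\ge3,\qquad d_i\ge0,\qquad\bar a\le0.6\gamma,\qquad A\ge0,\qquad a_i\ge\gamma/200 .
\end{align}
This holds at step $k_3$. Suppose that it holds up to step $k$. Then $0.99\,\bar a\le f(1)\le f(2)\le\bar a$, so $0.4\gamma\le r_1\le\gamma$ and $-0.6\gamma\le r_2\le0$. Put $z_i=e^{2w_i}>400$. Using $1-\tanh w=2/(e^{2w}+1)$ and $\sech^2w=4e^{2w}/(e^{2w}+1)^2$, we find
\begin{align}\label{equ:increments}
0\le d_i'-d_i\le\frac{2h\gamma}{z_i},\qquad w_i'-w_i\ge ha_i\gamma\Big(\frac{1.56}{z_i}-\frac{4.8}{z_i^2}\Big)\ge\frac{h\gamma^2}{200z_i}.
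\end{align}
This preserves the first two conditions in \eqref{equ:trap}. The third is preserved because
\[
\bar a'\le\bar a+h(r_1+r_2)\le(1-1.98h)\bar a+h\gamma\le0.6\gamma .
\]
For the fourth, $\bar a\le\gamma/10+A$ gives $A'\ge A+h(\gamma-2\bar a)\ge(1-2h)A+0.8h\gamma\ge0$.

For the last condition, it suffices to show that $d_i'\le\gamma/200$. By \eqref{equ:increments}, $z_i'\ge z_i\big(1+2(w_i'-w_i)\big)\ge z_i+h\gamma^2/100$ at every step so far. So the increment of $d_i$ at step $j$ is at most $h_j\varphi(T_j-T_{k_3})$, where $\varphi(s)=2\gamma/(400+\gamma^2s/100)$. The function $\varphi$ is positive and decreasing, so a left Riemann sum of mesh at most $1/100$ exceeds its integral by at most $\varphi(0)/100$. Hence
\[
d_i'\le\frac\gamma{20000}+\frac{200}\gamma\log\big(1+\gamma^2T_{k+1}\big).
\]
If $k+1\le\exp(\gamma^2/10^5)$ and $C$ is large, the logarithm is at most $\gamma^2/50000$. Then $d_i'\le\gamma/200$. This completes the induction and proves Part~1 with $c=10^{-5}$.

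\paragraph{Part 2.} The ratio $\tanh2w/\tanh w=2/(1+\tanh^2w)$ is strictly decreasing in $|w|$. So two neurons with different nonzero $|w_i|$ have linearly independent feature vectors on the two inputs, and $\lambda_0>0$. Apply Corollary~\ref{cor:train} with target error $\eps\gamma^2/2$. Here $\Gamma=2$, $R=2\gamma/\sqrt{\lambda_0}$ and $D=4R\log(2/\eps)$. The second derivatives of the network \eqref{equ:example} on $B(D)$ are $O(1+D)$, so $\beta(D)=\tilde O(\gamma)$. The number of steps is therefore $\tilde O\big(\gamma\cdot\gamma^2/(\gamma\sqrt\eps)\big)=\tilde O(\gamma^2/\sqrt\eps)$.\qed

\end{document}
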